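# Only Cut Vertices Count Twice: Nearly Tight Bounds for Pruning to Small Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for heavy connected subgraphs often find an oversized solution and then prune it. The pruning lemma behind the Bonsai algorithm of Seufert, Bedathur, Mestre and Weikum states that a tree with $n$ vertices and non-negative node weights has a subtree on at most $k\le n$ vertices that keeps a fraction $k/(2n)$ of the weight. We determine how far this improves when a connected graph is pruned instead of a tree.

In a connected simple graph with $c$ cut vertices, a fraction $(k-5)/(n+c)$ can be kept, in polynomial time. If every block has at least $b$ vertices, the best constant in front of $k/n$, for large $k$, is exactly $1-1/(2\lceil b/2\rceil)$. Thus the constant $1/2$ rises to $3/4$ in bridgeless graphs and to $1$ in 2-connected graphs. We construct examples that match these bounds up to an additive constant in $k$.

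**Keywords:** Heavy Subgraphs, Cardinality Constraints, Pruning, Extremal Examples

## 1 Introduction

How much of the weight of a connected graph survives when the graph is cut down to $k$ connected vertices? Which graphs force us to settle for less than the proportional share $k/n$?

These questions arise in the last step of Bonsai [14], an approximation algorithm for the node-weighted $k$-cardinality tree problem. Bonsai grows a heavy tree and then prunes it. Its analysis doubles every edge and slides a window along an Euler tour, which retains a fraction $k/(2n)$ of the weight [14, Lemma 2]. For trees, the factor $1/2$ is unavoidable. However, the vertices of the grown tree may induce many more edges, and pruning is free to use them.

A better tour does not settle the matter. The graph $K_{2,n-2}$ is 2-connected, yet every closed walk through all its vertices has length at least $2n-4$. We know of no earlier bound with a constant above $1/2$ that holds for all 2-connected graphs when $k$ is much smaller than $n$.

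Our main contribution is that only the *cut vertices* have to be counted twice. For every ratio of cut vertices to vertices, we also give examples showing that this is asymptotically the limit. The following table lists the resulting best constants in front of $k/n$, for simple graphs, non-negative weights and $k\to\infty$.

| Graph class | Best constant |
|---|---|
| connected | $1/2$ (guarantee from [14]) |
| connected, at most $\gamma n$ cut vertices ($0\le\gamma\le1$) | $1/(1+\gamma)$ |
| connected and bridgeless | $3/4$ |
| connected, all blocks have at least $b$ vertices | $1-1/(2\lceil b/2\rceil)$ |
| 2-connected | $1$ |

These bounds compare a subtree with the total weight of the graph. They do not change the best known worst-case approximation ratio for the problem. As a by-product, we show that every connected bridgeless graph has a fractional decomposition into connected subgraphs with any prescribed number of edges.

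Chapter 2 fixes notation and recalls two classical tools. Chapter 3 presents the algorithm and its guarantee, and Chapter 4 the matching examples. Chapter 5 deals with the running time. We discuss earlier work in Chapter 6 and conclude in Chapter 7.

## 2 Preliminaries

Input graphs are finite and simple. A *block* is a maximal connected subgraph without a cut vertex of its own. In a connected graph with at least two vertices, each block is either a bridge or 2-connected. Hence such a graph is bridgeless exactly if all its blocks have at least three vertices. For a function $f$ and a set or sequence $S$, we write $f(S)=\sum_{x\in S}f(x)$.

### 2.1 Cardinality-Constrained Trees

**Problem 1: Node-Weighted $k$-Cardinality Tree (KCT)**

**Given** A connected graph $G=(V,E)$ on $n$ vertices, weights $w:V\to\mathbb R_{\ge0}$, and an integer $1\le k\le n$.

**Goal** Find a subtree $T$ with at most $k$ vertices that maximizes $w(V_T)$.

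We denote the maximum by $\mathsf{OPT}$ and the number of cut vertices of $G$ by $c$.

### 2.2 Orders and Cycle Covers

**Theorem 1** (Lempel, Even and Cederbaum [11]). *Let $st$ be an edge of a 2-connected graph. The vertices can be ordered, with $s$ first and $t$ last, so that every other vertex has both an earlier and a later neighbor.*

**Theorem 2** (Bermond, Jackson and Jaeger [3]). *Every bridgeless graph has a list of cycles that contains each edge exactly four times.*

The order can be computed in linear time [4]. The cycles are obtained from the three even subgraphs in Jaeger's 8-flow theorem [7], and can be computed in polynomial time (see also [1]).

## 3 Algorithm

### 3.1 Main Idea

**Theorem 3.** *There is a polynomial-time algorithm that, given an instance of Problem 1, returns a tree $T$ with at most $k$ vertices such that:*

*(i)* $\displaystyle w(V_T)\ge\frac{k-5}{n+c}\,w(V)$;

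*(ii) if every block of $G$ has at least $b\ge2$ vertices and $h=2\lceil b/2\rceil$, then*
$$w(V_T)\ge\Big(1-\frac1h\Big)\frac{k-5}{n}\,w(V).$$

A window sliding around a cycle covers all positions equally often. A path hanging from the cycle spoils this, because its tip must enter the window last and leave it first. If the path can be hung from either end, however, the two biases cancel on average. We therefore build a sparse skeleton, hang everything else from it, and slide windows around its cycles. Only at cut vertices does the cancellation fail by more than a constant.

We assume $k\ge6$, since the theorem is trivial otherwise, and put $K=k-1$. To prove both parts together, we give each vertex a *toll* $\tau(v)$:

- For part (i), $\tau(v)=1$ if $v$ is a cut vertex of $G$, and $\tau(v)=0$ otherwise.
- For part (ii), $\tau(v)=1/(h-1)$ for all $v$.

Write $\|S\|=|S|+\tau(S)$. In both cases, the claim is that $w(V_T)\ge(k-5)\,w(V)/\|V\|$.

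### 3.2 Hub and Skeleton

We first pass to a connected union of blocks $G[Y]$ with a distinguished *hub* $B$, which is a 2-connected block or a single vertex. A *branch with root $a$* is a non-empty union of components of $G[Y]-a$ that is disjoint from the hub.

**Lemma 1.** *There are such a subgraph $G[Y]$ with hub $B$, and a set $X\subseteq Y$, with*
$$|Y\setminus X|\le1,\qquad \|X\|>K,\qquad \frac{w(X)}{\|X\|}\ge\frac{w(V)}{\|V\|}.$$
*Moreover, the vertices of $Y$ outside the hub are partitioned into branches that lie in $X$, have their roots in the hub, and have at most $K$ vertices each.*

We call these the *main branches*.

*Proof.* Fix a vertex $r$. For a block $B$ of the current graph, let $u$ be its vertex closest to $r$. Let $X_B$ be the component that contains $B-u$ after $u$ is deleted. As long as some block has $\|X_B\|>K$, choose one with $X_B$ minimal and remove $X=X_B$ as a *part*.

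If $B$ is 2-connected, it is the hub of this part and $Y=X\cup\{u\}$. If $B$ is a bridge $uv$, the hub is $v$ and $Y=X$. The main branches are the sets $X_{B'}$ of the blocks directly below $B$. By minimality, each has at most $K$ vertices.

Let $R$ be the set that remains at the end. If $\|R\|>K$, it is a part with hub $r$ and $Y=R$. Otherwise we add $R$ to the last part removed, which exists because $\|V\|>K$. That part now has $Y=X$. It gains the main branch $R\setminus\{u\}$ with root $u$ (if non-empty), or $R$ with root $v$ in the bridge case.

The parts partition $V$, so one of them has at least the average ratio. ■

If $|Y|\le k$, a spanning tree of $G[Y]$ has weight at least $K\,w(V)/\|V\|$ and we are done. From now on we assume $|Y|>k$. For a set $C$ of hub vertices, let $C^+$ consist of $C$ and all main branches rooted in $C$.

**Lemma 2.** *There is a* skeleton *$H$, which is a 2-connected subgraph of the hub, or an auxiliary loop if the hub is a single vertex, such that:*

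*(i) every component $C$ of $B-V(H)$ has $|C^+|\le K$;*

*(ii) the number $N=|E(H)|+|Y\setminus V(H)|$ satisfies $|Y|\le N\le(1+2/k)|X|$.*

*Proof.* For a loop, $N=|Y|\le|X|+1$ and $|X|\ge k$, so the claim holds. Otherwise, start with any cycle $H$ of the hub. Call $|C^+|$ the *mass* of $C$. While some component $C$ has mass $\mu\ge k$, we add an *ear* $R$, a path with distinct ends in $H$ and non-empty interior in $C$. An ear exists by 2-connectivity.

We can choose $R$ so that all components of $C-R$ have mass at most $\mu/2$. Suppose that a component $D$ has larger mass.

- If $D$ has two neighbors on $R$, take two consecutive ones and reroute $R$ between them through $D$.
- Otherwise $D$ has one neighbor $x$ on $R$, which is an interior vertex. By 2-connectivity, $D$ also has a neighbor in $H-R$. Replace the part of $R$ after $x$ by a path through $D$ to that neighbor.

In both cases, no discarded vertex is adjacent to $D$. Each new component is therefore a proper subset of $D$ or has mass below $\mu/2$. Repeating this step gives the desired ear.

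By induction, a component of mass $\mu\ge k$ causes at most $2\mu/k-1$ ears. Indeed, if its ear leaves zero, one, or several components of mass at least $k$, the total is at most $1$, $\mu/k$, or $1+(2\mu/k-2)$, respectively.

Let $e$ count all ears and the initial cycle. Since $|Y|-1\ge k$, we obtain $e\le2(|Y|-1)/k$. Finally, $N=|Y|-1+e$ and $|Y|-1\le|X|$. ■

### 3.3 Sequences and Their Excess

The edges of $H$ and the vertices of $Y\setminus V(H)$ are our $N$ *items*. We move the weight of each vertex of $H$ to one incident edge of $H$, so the items have total weight $W=w(Y)$. An edge item *spans* its ends, and a vertex item spans itself.

A sequence of distinct items *grows from* a vertex $a$ if each item touches $a$ or a vertex spanned by earlier items. Here an edge touches its ends, and a vertex touches its neighbors. A set of items is *coherent* if it can be ordered to grow from some vertex. In particular, if $D\subseteq Y\setminus V(H)$ and $G[Y\setminus D]$ is connected, then the items outside $D$ are coherent: list the edges of $H$ first.

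Let $\omega$ be the largest weight of a coherent set of at most $K$ items. Each item adds at most one vertex, so such a set yields a tree with at most $k$ vertices and at least the same weight. Put
$$g=N-K\ge1,\qquad \delta=W-\omega\ge0.$$
By definition,
$$w(D)\ge\delta\quad\text{for every set $D$ of at least $g$ items with coherent complement.}\tag{3.1}$$

We think of a window as the complement of a *gap* of $g$ consecutive positions. When the gap covers $j$ positions of a sequence $\sigma$, we drop the last $j$ items of $\sigma$. Let $\operatorname{tail}_\sigma(j)$ be their weight, which is $w(\sigma)$ for $j\ge|\sigma|$. Define
$$d_\sigma(j)=\begin{cases}\delta&\text{if }|\sigma|>g\text{ and }j\ge g,\\ \operatorname{tail}_\sigma(j)&\text{otherwise.}\end{cases}$$
The first case covers gaps that fit inside $\sigma$, where we will use (3.1).

For $m=|\sigma|$, the *excess* of $\sigma$ is
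$$\operatorname{ex}(\sigma)=\sum_I d_\sigma\big(|I\cap[1,m]|\big)-g\,w(\sigma)=\sum_{i=1}^{m+g-1}d_\sigma\big(\lceil i/2\rceil\big)-g\,w(\sigma),\tag{3.2}$$
where $I$ ranges over the intervals of $g$ integers that meet $[1,m]$. To see that the sums agree, note that the intersections have sizes $\min\{i,m+g-i,m,g\}$, and that $d_\sigma$ is constant from $\min\{m,g\}$ on.

If $m\le g$, then
$$\operatorname{ex}(\sigma)=2\sum_{j<m}\operatorname{tail}_\sigma(j)-(m-1)\,w(\sigma),\tag{3.3}$$
which does not depend on $g$. Empty sequences and single items have excess $0$.

A sequence growing from $a$ is *free* if the items outside it form a coherent set that spans $a$. For a free sequence, (3.1) gives
$$d_\sigma(j)\le\operatorname{tail}_\sigma(j)\le w(\sigma)\quad\text{for all }j.\tag{3.4}$$

Disjoint sequences $\sigma_1,\dots,\sigma_p$ form a *chain* with ends $s$ and $t$, possibly equal, if:

- each $\sigma_i$ grows from $s$ or from a vertex spanned by $\sigma_1,\dots,\sigma_{i-1}$;
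- each $\sigma_i$ also grows from $t$ or from a vertex spanned by $\sigma_{i+1},\dots,\sigma_p$;
- the items outside the chain form a coherent set that spans $s$ and $t$.

The concatenation $\sigma^{\to}=\sigma_1\cdots\sigma_p$ then grows from $s$, the concatenation $\sigma^{\leftarrow}=\sigma_p\cdots\sigma_1$ grows from $t$, and both are free. To *fold* the chain is to replace it by the one with smaller excess. The next lemma shows that folding never increases the total excess.

**Lemma 3.** *Every chain satisfies $\operatorname{ex}(\sigma^{\to})+\operatorname{ex}(\sigma^{\leftarrow})\le2\sum_i\operatorname{ex}(\sigma_i)$.*

*Proof.* Place $\sigma^\to$ on the positions $1,\dots,m$. For a gap $I$ that covers $j_i$ positions of $\sigma_i$, put $\varphi(I)=\sum_i d_{\sigma_i}(j_i)$ and $j=\sum_i j_i$. Let $I'$ be the mirror image of $I$ with respect to $[1,m]$. We show that
$$d_{\sigma^\to}(j)+d_{\sigma^\leftarrow}(j)\le\varphi(I)+\varphi(I').$$
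Summing over all $I$ and applying (3.2) then proves the lemma.

Suppose first that $j=g<m$, so the left side is $2\delta$. If $I$ lies inside some $\sigma_i$ with $|\sigma_i|>g$, then $\varphi(I)=\delta$. Otherwise $\varphi(I)$ is the weight of $g$ dropped items. What remains of the chain is a prefix of $\sigma^\to$ together with a prefix of $\sigma^\leftarrow$. The dropped items thus have a coherent complement, and $\varphi(I)\ge\delta$ by (3.1). The same holds for $I'$.

In all other cases, every term is a tail weight, and one of $I,I'$ covers the last $j$ positions while the other covers the first $j$. Their $\varphi$-values are $\operatorname{tail}_{\sigma^\to}(j)$ and $\operatorname{tail}_{\sigma^\leftarrow}(j)$, so equality holds. ■

**Lemma 4.** *If $\sigma$ is free and grows from a vertex item $v\notin\sigma$, then $\operatorname{ex}(v\sigma)\le\operatorname{ex}(\sigma)+w(\sigma)$.*

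*Proof.* Let $m=|\sigma|$. We have $d_{v\sigma}(j)\le d_\sigma(j)$ for $j\le m$, and $d_{v\sigma}(j)\le d_\sigma(j)+w(v)$ for $j>m$. This follows from the definition, together with (3.4) when $m=g$.

In the last sum of (3.2) for $v\sigma$, at most $g$ indices have $\lceil i/2\rceil>m$. Their contributions $w(v)$ are cancelled by the term $-g\,w(v)$. The sum also has one more index than the sum for $\sigma$, and this contributes at most $w(\sigma)$ by (3.4). ■

### 3.4 Attaching the Remaining Vertices

**Lemma 5.** *Every branch $A$ with root $a$ can be ordered as a free sequence that grows from $a$ and has excess at most $\tau(A)\,w(A)$.*

*Proof.* We use induction on $|A|$. If $G[A]$ is disconnected, the sequences of its components form a chain with both ends $a$, and we fold it.

Otherwise, $a$ lies in just one block of $G[A\cup\{a\}]$. Let $P$ be the set of the other vertices of this block. Order $P$ as $v_1,\dots,v_p$ so that each $v_i$ has an earlier and a later neighbor in the list $a,v_1,\dots,v_p,a$. This is trivial for a bridge and follows from Theorem 1 otherwise.

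Every component of $G[A\setminus P]$ has exactly one neighbor in $P$. Let $A_i$ be the union of those adjacent to $v_i$. It is empty or a branch with root $v_i$. Let $\alpha_i$ be its sequence.

The sequences $v_i\alpha_i$ form a chain with both ends $a$. By Lemmas 3 and 4, its fold $\sigma$ satisfies
$$\operatorname{ex}(\sigma)\le\sum_i\big(\tau(A_i)+1\big)\,w(A_i).\tag{3.5}$$
This suffices if $\tau(A\setminus A_i)\ge1$ for every non-empty $A_i$. For the toll of part (i), that holds because $v_i$ is a cut vertex. For the toll of part (ii), we have $p\ge h-2$, so it holds unless $p=h-2$ and exactly one $A_i$ is non-empty.

In this remaining case $p$ is even. After reversing the numbering if necessary, $q\ge p/2$ vertices of $P$ follow $v_i$. Write $\alpha=\alpha_i$ and $m=|A|=|\alpha|+p$. We claim that
$$d_{\sigma^\to}(j)\le w(P)+d_\alpha\big(\max\{j-q,0\}\big).$$
If $|\alpha|>g$ and $j-q\ge g$, both $d$-values are $\delta$. Otherwise the claim follows from (3.4), because exactly $q$ items of $\sigma^\to$ come after $\alpha$.

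Insert this into the last sum of (3.2). The shift by $q$ removes $2q\ge p$ terms, and $d_\alpha\ge0$. Therefore
$$\operatorname{ex}(\sigma)\le\operatorname{ex}(\sigma^\to)\le\operatorname{ex}(\alpha)+(m-1)\,w(P)\le\tau(A_i)\,w(A_i)+m\,w(P).\tag{3.6}$$
Let $\eta=1/(h-1)$, so that $1-\eta=\eta p=\tau(P)$. Averaging (3.5) and (3.6) with coefficients $1-\eta$ and $\eta$ gives
$$\operatorname{ex}(\sigma)\le\big(\tau(A_i)+\tau(P)\big)\,w(A_i)+\eta m\,w(P)=\tau(A)\,w(A).\qquad■$$

A *shoot* is a sequence of at most $K$ items that grows from a vertex of the skeleton, its *base*.

**Lemma 6.** *The vertex items can be partitioned into shoots of total excess at most $\tau(X)\,\omega+2W$.*

*Proof.* Order the main branches by Lemma 5. Those rooted in $H$ are shoots already. For the other vertices we prove the following claim by induction on $|C|$.

*Claim.* Let $C$ be a connected set of hub vertices outside $H$ such that $|C^+|\le K$ and $G[Y\setminus C^+]$ is connected. Let $s$ be a neighbor of $C$ in the hub, and suppose that all other neighbors of $C$ in the hub lie in $H$. Then $C^+$ can be partitioned into shoots and one possibly empty sequence $\rho$ growing from $s$, whose total excess $\Phi_C$ satisfies
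$$\Phi_C+2w(\rho)\le2w(C^+)+\sum_{\text{main branches }A\subseteq C^+}\tau(A)\,w(A).$$

By 2-connectivity, $C$ has a neighbor $t\ne s$ in $H$. In the graph $G[C\cup\{s,t\}]+st$, consider the block that contains $st$. Theorem 1 orders it as $s,v_1,\dots,v_p,t$ with $p\ge1$. Put $P=\{v_1,\dots,v_p\}$.

Each component $C'$ of $G[C\setminus P]$ has exactly one neighbor in this block. Since $C$ is connected, that neighbor is some $v_i$. All other neighbors of $C'$ in the hub lie in $H$, and deleting $C'^+$ leaves $G[Y]$ connected. So the claim applies to $C'$ and $v_i$, and gives shoots and a sequence growing from $v_i$.

Let $\mathcal S_i$ consist of these sequences growing from $v_i$ and the main branches rooted at $v_i$. Fold $\mathcal S_i$, as a chain with both ends $v_i$, into one sequence $\alpha_i$. The sequences $v_i\alpha_i$ form a chain with ends $s$ and $t$. All these chains have coherent complements, because $G[Y\setminus C^+]$ is connected and the shoots already formed hang from $H$.

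We now either take $\rho=\sigma^\to$, or make $\sigma^\leftarrow$ a shoot with base $t$ and leave $\rho$ empty. By Lemmas 3 and 4, the better choice contributes
$$\min\big\{\operatorname{ex}(\sigma^\to)+2w(\sigma^\to),\ \operatorname{ex}(\sigma^\leftarrow)\big\}\le w(P)+\sum_i\sum_{\beta\in\mathcal S_i}\big(\operatorname{ex}(\beta)+2w(\beta)\big).$$
Add the excesses of the shoots already formed. The induction hypothesis and Lemma 5 then give the claim.

Apply the claim to every component $C$ of $B-V(H)$. Here $s$ lies in $H$, so $\rho$ is a shoot too. The total excess is at most $2W+\sum_A\tau(A)\,w(A)$, summed over all main branches. These are disjoint subsets of $X$. Each is a coherent set of at most $K$ items, so $w(A)\le\omega$. ■

### 3.5 Sliding a Window

Windows need long cycles, so we first remove the short ones. In a 2-connected graph that is not a cycle, a *thread* is a path whose ends have degree at least three and whose interior vertices have degree two. It is *removable* if deleting its edges and interior vertices leaves a 2-connected graph.

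**Lemma 7.** *In a 2-connected graph that is not a cycle, every cycle $Z$ contains two removable threads.*

*Proof.* A thread is removable if its ends lie on a cycle that avoids its edges. Indeed, after any one vertex is deleted, a path through the thread can be rerouted along that cycle.

A *bypass* is a path that uses no edge of $Z$ and meets $Z$ exactly in its two distinct ends. By 2-connectivity, a bypass starts at every vertex of $Z$ of degree at least three. The ends of one bypass split $Z$ into two arcs. We find a removable thread in each.

Within the given arc, choose a minimal subarc whose ends $u,v$ are joined by a bypass $Q$. If this subarc is a thread, then $Q$ and the rest of $Z$ show that it is removable.

Otherwise, let $x$ be its first vertex after $u$ of degree at least three, and take a bypass $Q'$ starting at $x$. By minimality, $Q'$ avoids $Q$ and ends outside the subarc. Thus $Z\cup Q\cup Q'$ is a subdivision of $K_4$, in which the thread from $u$ to $x$ is one subdivided edge. The other five contain a cycle through $u$ and $x$. ■

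**Lemma 8.** *If the vertex items are partitioned into shoots of total excess $\Phi$, then $N\omega\ge KW-\Phi$.*

*Proof.* Assign each shoot to an edge of $H$ at its base. The *load* of a path or cycle counts its edges and all items in the shoots assigned to them. We list these in order of traversal: for each edge, first its shoots at the entry vertex, then the edge, then its remaining shoots.

Suppose that $H$ is not a cycle and has a cycle of load at most $2K$. By Lemma 7, some removable thread has load at most $K$. Its list is a chain between its two ends. Fold this chain into a new shoot, delete the thread from $H$, and assign the shoot to a remaining edge at its base. The items stay the same, and the total excess does not increase.

We repeat this until $H$ is a single cycle or all its cycles have load above $2K$. Consider any cycle $Z$ of the final skeleton. Let $L_Z$ be its load, and let $W_Z$ and $\Phi_Z$ be the total weight and total excess of its list. We show that
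$$L_Z\,\omega\ge KW_Z-\Phi_Z.\tag{3.7}$$

Arrange the list cyclically, and slide a gap $I$ of $g'=L_Z-K$ positions around it. If $H=Z$, then $g'=g$. Otherwise $g\ge g'>K$, so by (3.3) we may compute all excesses with $g'$ in place of $g$.

Define $\varphi(I)$ as in Lemma 3. Every sequence in the list has at most $K$ items, so no gap meets it in two separate pieces. By (3.2),
$$\sum_I\varphi(I)=g'W_Z+\Phi_Z.$$

We claim that $\varphi(I)\ge W_Z-\omega$ for each of the $L_Z$ gaps. If $I$ lies inside a shoot with more than $g'$ items, then $H=Z$ and $\varphi(I)=\delta=W_Z-\omega$. Otherwise $W_Z-\varphi(I)$ is the weight of the $K$ items that are kept. These are consecutive edges of $Z$ and prefixes of shoots based on those edges, or prefixes of shoots with one common base. They are coherent, so their weight is at most $\omega$.

Summing over all gaps gives (3.7). If $H$ is a cycle, we are done. Otherwise, add up (3.7) over the cycles of Theorem 2 and divide by four. ■

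### 3.6 Complete Algorithm

```
Algorithm 1: Prune(G, w, k, τ)
1  find X, Y and the hub                                 ▷ Lemma 1
2  if |Y| ≤ k then return a spanning tree of G[Y]
3  build the skeleton H                                  ▷ Lemma 2
4  partition the other vertices of Y into shoots         ▷ Lemmas 5, 6
5  fold threads until H is a cycle or all loads exceed 2K
6  slide a window around each cycle of a cover of H      ▷ Lemma 8
7  return a tree for the heaviest candidate seen         ▷ Chapter 5
```

*Proof (Theorem 3).* Lemmas 6 and 8 give $(N+\tau(X))\,\omega\ge(k-3)W$. By Lemma 2, $N+\tau(X)\le(1+2/k)\|X\|$. Since $W\ge w(X)$, Lemma 1 yields
$$\omega\ge\frac{k(k-3)}{k+2}\cdot\frac{w(X)}{\|X\|}\ge(k-5)\,\frac{w(V)}{\|V\|}.$$
We run the algorithm for both tolls, with $b$ the smallest block size, and return the heavier tree. Chapter 5 shows that this takes polynomial time. ■

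When the weights are on the edges, there is no loss at all.

**Theorem 4.** *Let $G$ be connected and bridgeless with $m$ edges, and let $1\le K\le m$. There is a probability distribution on the connected $K$-edge subgraphs of $G$ under which every edge appears with probability exactly $K/m$.*

*Proof.* We may assume $K<m$. By Fleischner's splitting lemma [5], at any vertex of degree at least four we can move two edge ends to a new vertex so that the graph stays connected and bridgeless. Edge sets that are connected after this operation were connected before. We may therefore assume that all degrees are at most three, and then $G$ is 2-connected.

The proof of Lemma 8 needs only $N>K\ge1$ and non-negative item weights. Apply it with $H=G$ and no initial shoots. For all non-negative edge weights, some connected set of at most $K$ edges carries at least a fraction $K/m$ of the weight, and it extends to exactly $K$ edges.

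By the minimax theorem, some distribution covers each edge with probability at least $K/m$. These probabilities sum to $K$, so equality holds. ■

## 4 Matching Examples

### 4.1 Spiders Made of Even Cycles

**Theorem 5.** *Let $k\ge2$, $\ell=\lceil k/2\rceil$, $1\le p\le\ell$ and $d\ge2$. There is a connected graph with weights in $\{0,1\}$, not all zero, that has $n=1+d(2\ell-p)$ vertices and $c=1+d(p-1)$ cut vertices, and satisfies*
$$\mathsf{OPT}\le\frac{k}{n+c-2}\,w(V).$$
*If $h$ is even, $2\le h\le k$ and $p=\lfloor2\ell/h\rfloor$, the graph can be chosen so that all its blocks have at least $h$ vertices and*
$$\mathsf{OPT}\le\frac{(1-1/h)\,k+2}{n-1}\,w(V).$$

*Proof.* Write $\ell=\ell_1+\dots+\ell_p$ with positive integers $\ell_i$. A *leg* consists of $p$ blocks joined in series. Block $i$ is a cycle of length $2\ell_i$ that is entered and left at opposite vertices, or a single edge if $\ell_i=1$. Identify the first vertices of $d$ legs. Give weight $1$ to the last vertex of each leg and weight $0$ to all other vertices. The values of $n$ and $c$ are as stated.

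Two weighted vertices are at distance $2\ell\ge k$, so no tree on at most $k$ vertices contains both. Hence $\mathsf{OPT}=1=w(V)/d$. The first bound follows from $n+c-2=d(2\ell-1)\le dk$.

For the second bound, choose all $\ell_i\ge h/2$. Then
$$\frac{n-1}{d}=2\ell-p\le\Big(1-\frac1h\Big)(k+1)+1\le\Big(1-\frac1h\Big)k+2.\qquad■$$

As $d$ grows, $c/n$ tends to $(p-1)/(2\ell-p)$. For large $k$, these values come arbitrarily close to every number in $[0,1]$. Together with Theorem 3, this proves the table in the introduction. For the last row and for $\gamma=0$, uniform weights show that the constant cannot exceed $1$.

### 4.2 The Additive Loss

No fixed connectivity guarantees the exact share $k/n$. The graph $K_{r,n-r}$ with $n\ge2r$ is $r$-connected. Give weight $1$ to the side with $n-r$ vertices and weight $0$ to the other side. For $2\le k\le n-r+1$,
$$\mathsf{OPT}=k-1=\frac{k-1}{n-r}\,w(V).$$
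Letting $n$ grow shows that the number $5$ in Theorem 3(i) cannot be replaced by any number below $1$.

## 5 Implementation Details

The analysis uses $\delta$, and hence the unknown value $\omega$. The algorithm needs neither. It only compares $\sigma^\to$ with $\sigma^\leftarrow$. These have equal length, so the terms $\delta$ cancel from every comparison.

The proofs apply the bound $w(S)\le\omega$ only to the following coherent sets of at most $K$ items, which we call *candidates*:

- the main branches;
- the complements of tails with at least $g$ items of the sequences $\sigma^\to$ and $\sigma^\leftarrow$, used in (3.4);
- the complements of the sets dropped in Lemma 3, whenever (3.1) is applied to them;
- the sets kept in Lemma 8.

There are polynomially many folds and cycles, and each contributes $O(N)$ candidates. All proofs remain valid if $\omega$ is redefined as the weight of the heaviest candidate, which is the one Algorithm 1 returns.

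The remaining steps are block decompositions, path searches, and the constructions of Theorems 1 and 2. Each ear in Lemma 2 is rerouted at most $n$ times, and removable threads can be found by testing all threads. The total running time is therefore polynomial.

## 6 Related Work

The bound $k/(2n)$ and the sliding window are taken from Seufert et al. [14]. Pruning an oversized tree also underlies the $(5+\epsilon)$-approximation of Johnson, Minkoff and Phillips [8] for the unrooted budgeted tree problem. Paul et al. [13] later obtained a 2-approximation for that problem. These ratios are measured against $\mathsf{OPT}$ and do not imply our bounds. The case $p=\ell$ of Theorem 5 is the familiar spider example for trees.

Győri [6] and Lovász [12] proved that an $r$-connected graph can be partitioned into $r$ connected parts of prescribed sizes. This gives the share $k/n$ when $k$ divides $n$, but it requires connectivity $n/k$. Theorem 3 comes within $5/n$ of this share with connectivity two.

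Jünger, Reinelt and Pulleyblank [9] studied partitions of the edge set into connected parts of a given size, with one smaller part allowed. Such partitions always exist in 4-edge-connected graphs, but can fail to exist in bridgeless graphs. Theorem 4 shows that bridgelessness suffices for the fractional version.

Two of our ingredients have close precedents. Averaging a growth order with its reverse was used by Alpern and Lidbetter [2] for expanding search games on bridgeless networks. The halving ears of Lemma 2 are a variant of cycle separators in general graphs; see Kao [10].

## 7 Conclusions

The factor $1/2$ in Bonsai's pruning lemma is caused by cut vertices. Counting only these twice gives a guarantee that our examples match up to an additive constant in $k$. The same method determines the best constant for every minimum block size.

Reaching the constant $1$ has a further benefit. In [14], real-valued biological scores are shifted to make them non-negative, and a multiplicative loss does not survive undoing the shift. Our bound for 2-connected graphs does. If the scores have mean $\bar f$ and minimum $f_0$, apply Theorem 3 to the shifted scores and extend the tree to exactly $k$ vertices. Its original score is at least $k\bar f-5(\bar f-f_0)$.

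Two questions remain open. The best additive constant in Theorem 3(i) lies between $1$ and $5$. We also do not know the best leading constant for graphs of a given edge connectivity above two.
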